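# Competitive Quantifier Instantiation for Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close a computable selection function can come to the least number of quantifier instances that decide an $\exists\forall$ formula of linear arithmetic. Let $d\ge1$ be the number of existential variables. For real arithmetic, with rational linear terms and an infinitesimal, the best achievable ratio is exactly $d+1$. For integer arithmetic, with arbitrarily nested division by constants, it is exactly $d$. These ratios do not depend on the number of universal variables, the number of atoms, or the coefficients. The upper bounds come from a local-to-global covering theorem. They count instances and give no bound on term size or selection time. The nontrivial lower bounds are reductions from Hilbert's tenth problem over $\mathbb Q$, which recent preprints prove undecidable.

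## 1 Introduction

Many solvers decide quantified formulas by adding instances to a ground problem until the answer becomes evident. Reynolds, King and Kuncak [17] turned this idea into decision procedures for formulas $\exists a\,\forall x\,\varphi[a,x]$ of linear real arithmetic (LRA) and linear integer arithmetic (LIA). Their procedure is parameterized by a *selection function*, which chooses the terms of the next instance. They identify properties of selection functions that guarantee termination, and they report that few instances are usually needed.

Every formula has a least number $\mathrm{opt}(\varphi)$ of instances after which the procedure can stop. The selection functions evaluated in [17] can exceed this number by an unbounded factor, even with one existential variable (Example 1). We ask whether this is avoidable: *is there a computable selection function that is nearly optimal on every formula?*

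Decidability of the theory does not settle the question. One can test a proposed set of instances, but there are infinitely many sets of each size. The answer depends only on the number $d\ge 1$ of existential variables.

- For LRA, with rational linear terms and an infinitesimal, one computable selection function always stops within $(d+1)\cdot\mathrm{opt}(\varphi)$ instances.
- For LIA, with nested division by constants, one always stops within $d\cdot\mathrm{opt}(\varphi)$ instances. In particular it is optimal when $d=1$.
- A smaller factor for any fixed $d$ (with $d\ge2$ for LIA) would decide Hilbert's tenth problem over $\mathbb Q$. This holds even if an additive constant is allowed.

**Related Work.** The instances of [17] derive from quantifier elimination methods such as [9, 11]. Exponential worst-case bounds are known for eliminating a block of integer quantifiers [13] and for synthesizing Presburger Skolem functions [1]. These results do not compare the output with the best output for the given formula. To our knowledge, no such guarantee was known for instantiation in either theory.

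Caulfield et al. [6, Section 7] observe that synthesis from affine templates reduces to a decidable query over the reals, and Chatterjee et al. [7] use templates for Skolemization. The query of [6] allows real coefficients, whereas the terms of an SMT solver have rational ones. Example 2 shows that the two optima can differ by an unbounded factor, so our upper bounds do not follow by rounding a real solution.

In first-order logic with equality, it is undecidable whether a given number of instances suffices [10, 12, 18]. Those proofs use uninterpreted function symbols. From [12, 18] we borrow the idea of defeating several instances with several copies of one problem. Encoding multiplication by incidences goes back to von Staudt and underlies Mnëv's universality theorem [14].

Our covering theorem is related in spirit to definable Helly and transversal theorems [2, 3]. Those produce points of a real closed field, or types, whereas we need rational parameters and an exact bound. The expansion in Lemma 2 is standard, as is the device of finding an unused scale by pigeonhole.

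**Contributions.** Section 2 develops a general algorithm for covering $\mathbb R^e$ by sets from a rationally parameterized family. It either proves that one set is not enough or finds $e$ sets that are. Sections 3 and 4 apply it to LRA with $e=d+1$ and to LIA with $e=d$, and prove matching lower bounds.

### 1.1 Preliminaries

Throughout, $\varphi[a,x]$ is quantifier-free, $a$ is a tuple of $d\ge1$ variables, and $x$ is a tuple of $n$ variables. We write $\psi$ for $\neg\varphi$. Coefficients are rational in LRA and integral in LIA.

An *LRA term* has the form $\mu\cdot a+c+c'\delta$ with rational $\mu,c,c'$. As in [17], a formula containing $\delta$ is true if it holds for all sufficiently small $\delta>0$. An *LIA term* is built from $a$ and integer constants by addition, multiplication by integer constants, and $t\operatorname{div}q=\lfloor t/q\rfloor$ for positive integer constants $q$. This includes the LIA terms of [17]. A *tuple* is an $n$-tuple of terms.

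The procedure $\mathcal P_{\mathcal S}$ of [17] maintains a set $\Gamma$ of instances $\varphi[a,t]$, initially empty. It answers "unsat" if $\Gamma$ is unsatisfiable, and otherwise "sat" if $\Gamma\cup\{\psi[a,x]\}$ is unsatisfiable. In the remaining case it takes a model $\mathcal I$ of the latter set, adds the instance for the tuple $t=\mathcal S(\mathcal I,\Gamma,\psi)$, and repeats. Models passed to $\mathcal S$ have rational values. The function $\mathcal S$ is *finite* if it has finitely many values for each $\psi$. It is *model-preserving* if always $\mathcal I\models\psi[a,t]$.

We write $\mathrm{H10}(\mathbb Q)$ for the problem of deciding whether a polynomial with integer coefficients, in any number of variables, has a rational zero. The preprints [5, 15] prove that it is undecidable. We use this only to conclude that the factors in Theorems 2 and 3 cannot be improved.

## 2 Competitive Instantiation and Covering

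### 2.1 Covers and Selection Functions

**Definition 1.** A tuple $t$ is *valid* at a point $a$ if $\psi[a,t(a)]$ holds. A *cover* is a finite set of tuples containing a valid tuple at every $a$ that satisfies $\exists x\,\psi$. The least size of a cover is $\mathrm{opt}(\varphi)$.

Covers exist in both theories [17]. It is decidable whether a given set of tuples is a cover, since this is a sentence of the theory.

**Definition 2.** A selection function is *$\rho$-competitive* on a class of formulas if there is a constant $\beta$ such that every run on every $\varphi$ in the class adds at most $\rho\cdot\mathrm{opt}(\varphi)+\beta$ instances.

**Lemma 1.** *A run of $\mathcal P_{\mathcal S}$ stops exactly when the tuples selected so far form a cover. Given an algorithm that computes a cover $F(\varphi)$, there is a computable, finite, model-preserving selection function whose runs add at most $|F(\varphi)|$ instances.*

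*Proof.* The run stops, with one answer or the other, exactly when $\Gamma\cup\{\psi\}$ is unsatisfiable. This is the covering condition. For the second claim, return the first member of $F(\varphi)$ that is valid at $a^{\mathcal I}$. One exists because $\mathcal I\models\psi$. It has not been returned before because $\mathcal I\models\Gamma$. ∎

### 2.2 A Local-to-Global Principle

We first abstract from the syntax of terms.

**Definition 3.** A *sign system of dimension $e\ge1$* consists of a set $G\subseteq\{-,0,+\}^m$ and linear forms $\ell^1_u,\dots,\ell^m_u$ on $\mathbb R^e$. The coefficients of these forms are affine functions, with rational coefficients, of a parameter $u\in\mathbb Q^D$. We put
$$V(u)=\{v\in\mathbb R^e:(\operatorname{sign}\ell^i_u(v))_{i\le m}\in G\}.$$

**Definition 4.** A *flag* is a finite, possibly empty, sequence $(w_1,\dots,w_r)$ in $\mathbb R^e$. The sign of a form $\ell$ at this flag is the first nonzero sign among $\ell(w_1),\dots,\ell(w_r)$, or $0$ if there is none. A parameter $u$ *accepts* a flag if the resulting sign vector of $(\ell^i_u)_{i\le m}$ lies in $G$. An *obstruction* is a finite set of flags such that no $u\in\mathbb Q^D$ accepts all of them.

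The signs of finitely many forms at a flag are their signs at $w_1+\varepsilon w_2+\varepsilon^2w_3+\cdots$ for small $\varepsilon>0$. An obstruction therefore proves that $V(u)\ne\mathbb R^e$ for every rational $u$. We will prove a converse with $e$ parameters in place of one.

**Lemma 2.** *Let $\mathcal U$ be an ultrafilter on a set $I$, and let $(v_i)_{i\in I}$ be vectors in an $e$-dimensional Euclidean space. There are orthonormal vectors $w_1,\dots,w_r$, with $0\le r\le e$, such that for $\mathcal U$-almost all $i$,*
$$v_i=\sum_{j\le r}s_j(i)\,w_j,\qquad s_j(i)>0,$$
*and $s_j/s_{j+1}\to\infty$ along $\mathcal U$. In particular, each linear form has the same sign at almost all $v_i$ as at the flag $(w_1,\dots,w_r)$.*

*Proof.* If almost all $v_i$ vanish, take $r=0$. Otherwise let $w_1=\lim_{\mathcal U}v_i/\|v_i\|$ and $s_1(i)=\langle v_i,w_1\rangle$. Then $s_1(i)/\|v_i\|\to1$. The remainders $v_i-s_1(i)w_1$ lie in $w_1^\perp$ and have norm $o(s_1(i))$. Apply induction on the dimension to them. ∎

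**Lemma 3.** *If a sign system of dimension $e$ has no obstruction, then $V(u_1)\cup\dots\cup V(u_e)=\mathbb R^e$ for some $u_1,\dots,u_e\in\mathbb Q^D$.*

*Proof.* As $p$ ranges over all flags, the sets $\{u:u\text{ accepts }p\}$ have the finite intersection property. Let $\mathcal U$ be an ultrafilter on $\mathbb Q^D$ containing them all. Apply Lemma 2 to each family $(\ell^i_u)_u$. On some $U\in\mathcal U$ we obtain expansions
$$\ell^i_u=\sum_j s_{ij}(u)\,\lambda_{ij}\tag{1}$$
with at most $e$ summands each. Here $s_{ij}>0$, and $s_{ij}/s_{ik}\to\infty$ along $\mathcal U$ for $j<k$. Let $\Lambda$ be the set of all the forms $\lambda_{ij}$, and let $N=|\Lambda|$.

*A point has few large steps.* For $v\in\mathbb R^e$, list the forms $\lambda\in\Lambda$ with $\lambda(v)\neq0$ in nondecreasing order of $|\lambda(v)|$. Call the quotients of consecutive values, larger over smaller, the *steps* of $v$.

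Choose $C\ge1$ such that any $\lambda\in\Lambda$ in the span of a subset of $\Lambda$ is a combination of that subset with coefficients of total absolute value at most $C$. If a step exceeds $C$, the form just above it is not in the span of the earlier forms. The first form in the list is nonzero, so at most $e-1$ steps of $v$ exceed $C$.

*Parameters at an unused scale agree.* Let $C\le A<B$. Call $v$ *$(A,B)$-separated* if none of its steps lies in the open interval $(A,B)$. Say that $u\in U$ *fits* $(A,B)$ if
$$eA^N\le s_{ij}(u)/s_{ik}(u)\le B/e\qquad\text{for all }i\text{ and all }j<k.\tag{2}$$
We claim that all parameters fitting $(A,B)$ have the same sign vector at an $(A,B)$-separated point $v$.

Cut the list for $v$ into blocks at the steps that are at least $B$. Values in one block differ by a factor of at most $A^N$. Values in different blocks differ by a factor of at least $B$.

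Fix $i$. If every $\lambda_{ij}(v)$ is zero, so is $\ell^i_u(v)$. Otherwise take the highest block containing some $\lambda_{ij}$, and the least $j$ for which $\lambda_{ij}$ is in that block. For $k>j$ we have $|\lambda_{ik}(v)|\le A^N|\lambda_{ij}(v)|$. For $k<j$ we have $|\lambda_{ik}(v)|\le|\lambda_{ij}(v)|/B$. In both cases (2) gives
$$s_{ik}(u)\,|\lambda_{ik}(v)|\le\tfrac1e\,s_{ij}(u)\,|\lambda_{ij}(v)|.$$
There are at most $e-1$ indices $k\ne j$. Hence $\ell^i_u(v)$ has the sign of $\lambda_{ij}(v)$, which does not depend on $u$. This proves the claim.

*One parameter handles each scale.* Fix $A\ge C$. Let $U_A$ be the set of $u\in U$ that satisfy the lower bounds in (2). Then $U_A\in\mathcal U$, and each member of $U_A$ fits $(A,B)$ for all large $B$. Pick $u\in U_A$. We show that, for some $B>A$, the set $V(u)$ contains every $(A,B)$-separated point.

Suppose not. For each integer $B>A$ choose an $(A,B)$-separated point $v_B\notin V(u)$. By the claim, each $u'\in U_A$ has $v_B\notin V(u')$ for all large $B$. Apply Lemma 2 to $(v_B)$ with a nonprincipal ultrafilter on these integers. It gives a flag that no member of $U_A$ accepts. But the parameters accepting this flag form a set in $\mathcal U$, which must meet $U_A$. This is a contradiction.

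*Conclusion.* Starting from $A_0=C$, choose in turn $u_j$ and $A_j>A_{j-1}$, for $j=1,\dots,e$, so that $V(u_j)$ contains all $(A_{j-1},A_j)$-separated points. The $e$ intervals $(A_{j-1},A_j)$ are disjoint and lie above $C$. For any $v$, one of them contains no step of $v$, and then $v\in V(u_j)$. ∎

### 2.3 A Covering Procedure and Its Termination

Obstructions may have irrational coordinates, and sometimes they must (Example 2). They can nevertheless be searched for.

**Lemma 4.** *It is semidecidable whether a sign system has an obstruction.*

*Proof.* A *template* is a finite set of flags whose coordinates are rational linear forms in variables $z=(z_1,\dots,z_r)$. Call a point of $\mathbb R^r$ *independent* if its coordinates are linearly independent over $\mathbb Q$. Every finite set of flags is the value of a template at an independent point: take a basis of the $\mathbb Q$-span of $1$ and the coordinates of the flags. Templates can be enumerated. It thus suffices to decide whether a given template is an obstruction at some independent point.

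For each vector $w(z)$ of the template and each $i$, write
$$\ell^i_u(w(z))=\sum_k z_kL_k(u),\tag{3}$$
where the $L_k$ are affine with rational coefficients. Acceptance makes sense for real $u$ as well. Call $u\in\mathbb R^D$ *regular for $z$* if, whenever one of the sums (3) vanishes, all the $L_k(u)$ in that sum vanish. Let
$$Z=\{z\in\mathbb R^r:\text{no }u\in\mathbb R^D\text{ regular for }z\text{ accepts all the flags at }z\}.$$
This set is first-order definable over the real field, without parameters.

An independent $z$ lies in $Z$ if and only if it gives an obstruction. In one direction, every rational $u$ is regular for $z$. In the other, suppose a regular real $u$ accepts all the flags. The equations $L_k=0$ from its vanishing sums define a rational affine subspace containing $u$. Rational points are dense in this subspace, and those near $u$ give every sum (3) the same sign as $u$ does. They too accept all the flags.

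It remains to decide whether $Z$ contains an independent point. Cylindrical algebraic decomposition [4, 8] computes a partition of $Z$ into finitely many cells defined over $\mathbb Q$. Each cell is a connected real analytic manifold. (Its sections are polynomial roots of constant multiplicity, hence simple roots of a derivative, hence analytic.)

If a nonzero rational linear form vanishes on a cell, that cell has no independent point. Otherwise each of the countably many such forms has a nowhere dense zero set in the cell. Baire's theorem then gives an independent point.

These two cases can be distinguished effectively. Using the decision procedure for the real field, compute real algebraic points of the cell that form a basis of its linear span. Expand their coordinates in a $\mathbb Q$-basis of a number field containing them. Whether a nonzero rational form vanishes on these points is then a question of linear algebra over $\mathbb Q$. ∎

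**Theorem 1.** *There is an algorithm that terminates on every sign system of dimension $e$ and does one of the following:*

1. *it reports, correctly, that $V(u)\ne\mathbb R^e$ for all $u\in\mathbb Q^D$; or*
2. *it returns $u_1,\dots,u_e\in\mathbb Q^D$ with $V(u_1)\cup\dots\cup V(u_e)=\mathbb R^e$.*

*Proof.* Run the search of Lemma 4. In parallel, enumerate all $u_1,\dots,u_e$ and test the covering condition, which is an LRA sentence. An obstruction justifies the first answer. If there is none, the second search succeeds by Lemma 3. ∎

### 2.4 Connection to Synthesis

Suppose $\forall a\,\exists x\,\psi$ is true. A cover of size $K$ gives an if-then-else program with $K$ leaves that computes $x$ from $a$, by testing the tuples in turn [16]. Conversely, the tuples at the leaves of any correct decision tree form a cover. So $\mathrm{opt}(\varphi)$ is the least number of leaves in such a solution. The results below therefore also determine how well this number can be approximated for single-invocation synthesis problems with $d$ inputs.

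## 3 Competitive Instantiation for LRA-Formulas

**Lemma 5.** *For an LRA-formula $\varphi$, one can compute a cover of size at most $(d+1)\cdot\mathrm{opt}(\varphi)$.*

*Proof.* Compute a quantifier-free $\pi[a]$ equivalent to $\exists x\,\psi$. If $\pi$ is unsatisfiable, return the empty cover. Otherwise write a tuple as $Ma+c+\delta c'$, with parameter $u=(M,c,c')$, and consider
$$\pi[a]\rightarrow\psi[a,Ma+c+\delta c'].\tag{4}$$
After substitution, the sign of an expression $f\cdot a+g\cdot x+\gamma$ is the first nonzero sign among $f\cdot a+g\cdot(Ma+c)+\gamma$ and $g\cdot c'$, or zero if both vanish.

Homogenize all these expressions with a new coordinate $v_0$, add the form $v_0$, and accept whenever $v_0\le0$. This gives a sign system of dimension $d+1$ in which a point $v_0(1,a)$ with $v_0>0$ lies in $V(u)$ exactly when (4) holds. A nonempty set of tuples is thus a cover exactly when its sets $V(u)$ cover $\mathbb R^{d+1}$.

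For each $K\geq 1$, the unions $V(u_1)\cup\dots\cup V(u_K)$ are the sets of another sign system of dimension $d+1$, with parameter $(u_1,\dots,u_K)$. Apply Theorem 1 to these systems for $K=1,2,\dots$ until it gives the second answer. The first answer would be false for $K=\mathrm{opt}(\varphi)$. We therefore stop at some $K\le\mathrm{opt}(\varphi)$, with a cover of size at most $(d+1)K$. ∎

For the lower bound, let $P$ be a polynomial with integer coefficients. Homogenize it, to degree at least two, with a new variable $y_0$. Then $P$ has a rational zero exactly when the homogenization has one with $y_0>0$ and all coordinates in $(-1,1)$. Now name each monomial by a chain of new variables. We obtain a system
$$y_s=y_py_l\ \ \text{for }(p,l,s)\in T,\qquad \lambda(y)=0,\qquad y_0>0,\qquad -1<y_l<1\ \ \text{for all }l,\tag{5}$$
which has a rational solution exactly when $P$ has a rational zero. Here $\lambda$ is an integral linear form not involving $y_0$, and $s\ne0$ in every triple.

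Given $k,K\ge1$, put $H=2K(k+1)+1$. Take $a=(a_1,\dots,a_k)$, and let $x$ consist of the variables $y_l$, $z_{jl}$ for $j\le k$, and $w$. Let $\psi_{P,K}$ be the conjunction of
$$
\begin{aligned}
&\text{(L)}&&\lambda(y)=0\ \wedge\ y_0>0\ \wedge\ \textstyle\bigwedge_l(-1<y_l<1),\\
&\text{(A)}&&a_j=c\ \rightarrow\ z_{jl}=c\,y_l,\\
&\text{(B)}&&a_j=y_p+c\ \rightarrow\ z_{jl}=y_s+c\,y_l,\\
&\text{(W)}&&rH\le a_1<(r+1)H\ \rightarrow\ w=r.
\end{aligned}
$$
The indices range over $1\le j\le k$, $0\le c\le KH$ and $0\le r<K$, over all $l$ in (A), and over all $(p,l,s)\in T$ in (B).

Every $a$ has a witness, namely $y=(\frac12,0,\dots,0)$, $z_{jl}=\lfloor a_j\rfloor y_l$ and $w=\lfloor a_1/H\rfloor$. So $\exists a\,\forall x\,\neg\psi_{P,K}$ is unsatisfiable for every $P$.

**Lemma 6.** *If $P$ has a rational zero, then $\psi_{P,K}$ has a cover of size $K$. Otherwise, for any set of fewer than $K(k+1)$ tuples, there is a rational point at which none is valid.*

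*Proof.* If $u$ is a rational solution of (5), take the $K$ tuples
$$y=u,\qquad z_{jl}=u_la_j,\qquad w=r\qquad(0\le r<K).$$
Each satisfies (L), (A) and (B) everywhere. At each point, at least one satisfies (W).

Now suppose (5) has no rational solution, and consider fewer than $K(k+1)$ tuples. Regard their components as polynomials of degree at most one in $\mathbb Q[a,\delta]$. For some $r$, at most $k$ tuples have $w$ identically equal to $r$. Number these tuples $1,\dots,k'$.

To tuple $j$ we assign a rational offset $o_j\in(-1,1)$ and a nonzero polynomial $g_j\in\mathbb Q[a,\delta]$ of degree at most two. They will have the following property: tuple $j$ is invalid at every rational $a$ such that $a_j\in o_j+\{0,\dots,KH\}$ and $g_j(a,\delta)\ne0$ in $\mathbb Q[\delta]$.

If $z_{jl}-a_jy_l$ is a nonzero polynomial for some $l$, let it be $g_j$ and put $o_j=0$. Then (A) fails at these points.

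Otherwise each $a_jy_l$ has degree at most one, so every $y_l$ is a rational constant. Put $g_j=1$. If (L) fails, put $o_j=0$. If (L) holds, then $y_s\ne y_py_l$ for some triple, and we put $o_j=y_p$. At $a_j=y_p+c$ we have
$$z_{jl}=(y_p+c)y_l\ne y_s+cy_l,$$
so (B) fails.

Put $o_j=0$ for $j>k'$, and consider the grid
$$\prod_{j\le k}\bigl(o_j+\{rH+1,\dots,(r+1)H-1\}\bigr).$$
All its points satisfy $rH<a_1<(r+1)H$. Let $g$ be the product of the $g_j$ and of the nonzero polynomials $w-r$ belonging to the remaining tuples. Then $g\ne0$, and its degree is less than $2K(k+1)=H-1$.

The grid has $H-1$ values in each coordinate, so it contains a point $a$ with $g(a,\delta)\ne0$ in $\mathbb Q[\delta]$. At this point the numbered tuples are invalid, and all the others violate (W). ∎

**Theorem 2.**

1. *There is a computable, finite, model-preserving selection function for LRA whose runs add at most $(d+1)\cdot\mathrm{opt}(\varphi)$ instances.*
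2. *Fix $d\ge1$ and $\rho<d+1$. A computable selection function that returns LRA terms and is $\rho$-competitive on the unsatisfiable formulas with $d$ existential variables would decide $\mathrm{H10}(\mathbb Q)$. By [5, 15], none exists.*

*Proof.* Part 1 follows from Lemmas 1 and 5. For part 2, we may assume $\rho\geq 0$. Fix $K$ with $\rho K+\beta<K(d+1)$. Given $P$, run the procedure on $\neg\psi_{P,K}$ with $k=d$. By Lemmas 1 and 6, it adds fewer than $K(d+1)$ instances exactly when $P$ has a rational zero. ∎

Taking $k=K=1$ in Lemma 6 also reduces $\mathrm{H10}(\mathbb Q)$ to the question of whether one instance suffices, with a single existential variable.

### 3.1 Comparison to Existing Approaches

The first example concerns selection functions that return bounds occurring in the formula. The second concerns synthesis with real coefficients.

**Example 1.** For $q\ge1$, let
$$\psi=\bigwedge_{j\le d}\Bigl(1\le a_j\le q\ \wedge\ \bigwedge_{i=1}^q x_j\ge4ia_j-2i^2\Bigr).$$
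The $i$-th bound equals $2a_j^2-2(a_j-i)^2$. So the single tuple with all $x_j=2q^2$ is a cover, in either theory. The selection functions evaluated in [17] return for each $x_j$ one of its lower bounds, possibly increased by $1$. Such a tuple is valid at only one point of $\{1,\dots,q\}^d$. Every run with these functions therefore adds at least $q^d$ instances. The function of Theorem 2 adds at most $d+1$.

**Example 2.** Let $d=1$ and $x=(y,z)$. For $1\le i\le q$ put
$$U_i=a-i^2-iy,\qquad W_i=z-i^2y-2i.$$
Choose rationals $r<\sqrt2<r'$, and let $\psi$ say that each $W_i$ lies weakly between $rU_i$ and $r'U_i$. The real affine map $y=\sqrt2$, $z=\sqrt2\,a$ gives $W_i=\sqrt2\,U_i$, so it is valid everywhere. We show that $\mathrm{opt}(\neg\psi)\ge q/3$ when $r'-r$ is small enough.

Since $\psi$ defines a closed set, erasing $\delta$ from a tuple preserves validity. Write a rational tuple as $y=\sqrt2+\eta(a)$, $z=\sqrt2\,a+\zeta(a)$. Here $\eta$ and $\zeta$ are real affine functions, and $\eta\ne0$. Put $\alpha_i=i^2+i\sqrt2$ and $\bar\alpha_i=i^2-i\sqrt2$. Validity at $\alpha_i$ implies
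$$|\zeta(\alpha_i)-\bar\alpha_i\eta(\alpha_i)|\le(r'-r)\,i\,|\eta(\alpha_i)|.\tag{6}$$

The expression on the left is a linear form in the four coefficients of $(\zeta,\eta)$, with coefficient vector $(1,\alpha_i,-\bar\alpha_i,-\alpha_i\bar\alpha_i)$. A fixed invertible linear map sends this vector to $(1,i,i^2,i^4)$. Any four of these vectors are independent, by Descartes' rule of signs. By compactness of the unit sphere, if $r'-r$ is small then no nonzero $(\zeta,\eta)$ satisfies (6) for four indices. Each tuple is thus valid at no more than three of the points $\alpha_i$.

For $q>6$, Lemma 3 shows that an obstruction exists. No obstruction has only rational vectors. Indeed, the real parameters accepting finitely many rational flags form a set defined by rational linear conditions. This set contains the real solution above, and so it contains a rational point.

## 4 Competitive Instantiation for LIA-Formulas

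Terms with division do not form a sign system, because they include arbitrary periodic functions. We show that Presburger arithmetic can take care of the periodic parts, leaving a sign system for the slopes alone. No homogenizing coordinate is needed, and this is why the factor drops to $d$.

Call $f:\mathbb Z^d\to\mathbb Z^n$ *quasi-affine*, with *slope* $M\in\mathbb Q^{n\times d}$ and *period* $N\ge1$, if
$$f(a+Nv)=f(a)+NMv\qquad\text{for all }a,v\in\mathbb Z^d.$$
Every positive multiple of a period is a period. The next fact is folklore.

**Lemma 7.** *The tuples of LIA terms define exactly the quasi-affine functions.*

*Proof.* Sums and integer multiples of quasi-affine functions are quasi-affine. If $t$ has period $N$, then $t\operatorname{div}q$ has period $Nq$.

Conversely, $f(a)=NM(a\operatorname{div}N)+f(a\bmod N)$, and $NM$ is integral. The last summand is an integer combination of indicators of residue classes. The indicator of $a\equiv r\pmod N$ is the term
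$$\Bigl(\sum_{i\le d}\bigl((a_i-r_i)\operatorname{div}N-(a_i-r_i-1)\operatorname{div}N\bigr)\Bigr)\operatorname{div}d.\qquad∎$$

Let $\chi[a,x]$ be a Boolean combination of congruences on $a$ and of atoms $L_i(a,x)\ge c_i$ for $i\le m$, where the $L_i$ are integral linear forms. For $\sigma\in\{-,0,+\}^m$, obtain $\chi_\sigma$ by replacing the $i$-th atom with true if $\sigma_i=+$ and with false if $\sigma_i=-$. All other atoms are kept. Write $\sigma(M,v)$ for the sign vector of $(L_i(v,Mv))_{i\le m}$.

**Definition 5.** A set $G\subseteq\{-,0,+\}^m$ is *good* for $\chi$ if $\forall a\,\exists x\,\bigwedge_{\sigma\in G}\chi_\sigma[a,x]$ holds over $\mathbb Z$.

Goodness is a Presburger sentence, so it is decidable.

**Lemma 8.** *If a tuple $t$ of slope $M$ satisfies $\chi[a,t(a)]$ for all $a\in\mathbb Z^d$, then $\{\sigma(M,v):v\in\mathbb R^d\}$ is good.*

*Proof.* Each sign vector $\sigma$ in this set is attained at some integral $v$. Let $N$ be a period of $t$ divisible by all moduli in $\chi$. Fix $a$. For large $j$, the value of $\chi$ at $(a+jNv,\ t(a)+jNMv)$ is $\chi_\sigma[a,t(a)]$. This value is true by assumption. So $x=t(a)$ is a witness for all $\sigma$ at once. ∎

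**Lemma 9.** *Let $G$ be good. Let $M_1,\dots,M_k$ be rational matrices such that every $v\in\mathbb R^d$ has $\sigma(M_j,v)\in G$ for some $j$. Then there are tuples $t_1,\dots,t_k$ such that every $a\in\mathbb Z^d$ satisfies $\chi[a,t_j(a)]$ for some $j$.*

*Proof.* For each $\alpha\in\mathbb Z^d$ choose a witness $x(\alpha)$ as in Definition 5. Let $q$ be a common multiple of the moduli in $\chi$ and the denominators of the $M_j$. Define
$$\ell_{ij}(v)=qL_i(v,M_jv),\qquad R(\alpha)=q\max_i|L_i(\alpha,x(\alpha))-c_i|.$$
The forms $\ell_{ij}$ are integral. Say that $\alpha$ *represents* $a\in\mathbb Z^d$ if $\alpha\equiv a\pmod q$ and each $\ell_{ij}(a-\alpha)$ either is zero or exceeds $R(\alpha)$ in absolute value. We first construct a periodic map $a\mapsto\alpha(a)$ such that $\alpha(a)$ represents $a$.

Let $\widehat{\mathbb Z}=\varprojlim\mathbb Z/N\mathbb Z$ be the compact ring of profinite integers, and let $b\in\widehat{\mathbb Z}^d$. Let $F$ be the set of forms $\ell_{ij}$ whose value at $b$ lies in $\mathbb Z$. The conditions
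$$\alpha\equiv b\pmod q,\qquad\ell(\alpha)=\ell(b)\quad(\ell\in F)$$
form a linear Diophantine system with a solution in $\widehat{\mathbb Z}$. The system is thus solvable modulo every integer, and by the Smith normal form it has an integral solution $\alpha$.

For each form $\ell=\ell_{ij}$ outside $F$, we have $\ell(b-\alpha)\notin\mathbb Z$. We can therefore choose a multiple $N>R(\alpha)$ of $q$ such that none of these values is congruent modulo $N$ to an integer in $[-R(\alpha),R(\alpha)]$.

This $\alpha$ represents every integral $a\equiv b\pmod N$. For $\ell\in F$, the value $\ell(a-\alpha)$ is a multiple of $N$. For $\ell\notin F$, it lies outside $[-R(\alpha),R(\alpha)]$. By compactness, finitely many of these residue classes cover $\widehat{\mathbb Z}^d$. Let $\alpha(a)$ be the representative attached to the first class containing $a$. This map is periodic.

Now define
$$t_j(a)=x(\alpha(a))+M_j\,(a-\alpha(a)).$$
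This function is integer-valued and quasi-affine, so it is a tuple by Lemma 7. With $\alpha=\alpha(a)$ and $v=a-\alpha$, we have
$$L_i(a,t_j(a))-c_i=\bigl(L_i(\alpha,x(\alpha))-c_i\bigr)+\ell_{ij}(v)/q.$$
The last summand either vanishes or determines the sign of the whole. The congruences in $\chi$ have the same values at $a$ and at $\alpha$. Hence $\chi[a,t_j(a)]$ has the truth value of $\chi_{\sigma(M_j,v)}[\alpha,x(\alpha)]$. This is true for any $j$ with $\sigma(M_j,v)\in G$. ∎

**Lemma 10.** *For an LIA-formula $\varphi$, one can compute a cover of size at most $d\cdot\mathrm{opt}(\varphi)$.*

*Proof.* Compute a quantifier-free $\pi[a]$, with congruences, equivalent to $\exists x\,\psi$. If $\pi$ is unsatisfiable, return the empty cover. Otherwise, for $K=1,2,\dots$, consider
$$\chi^K[a,x^1,\dots,x^K]\ =\ \pi[a]\rightarrow\bigvee_{j\le K}\psi[a,x^j].$$
Each of the finitely many good sets $G$ for $\chi^K$ defines a sign system of dimension $d$, with parameter $M$ and forms $v\mapsto L_i(v,Mv)$. Apply Theorem 1 to all these systems, and stop at the first $K$ for which one gives the second answer.

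Lemma 9 then gives $d$ tuples for $\chi^K$, that is, a cover of size at most $dK$. Since such a cover exists, exhaustive search finds one.

For $K=\mathrm{opt}(\varphi)$, the concatenation of an optimal cover satisfies $\chi^K$ everywhere. By Lemma 8, the first answer would be false for some good $G$. So we stop with $K\le\mathrm{opt}(\varphi)$. ∎

For the lower bound, take $\psi_{P,K}$ from Section 3 and multiply every constant term by a new existential variable $a_0$. Call the result $\psi^{\mathrm{hom}}_{P,K}$, and let
$$\Psi_{P,K}\ =\ \bigl(a_0\ge2\rightarrow\psi^{\mathrm{hom}}_{P,K}\bigr),$$
read over $\mathbb Z$. This formula has $d=k+1$ existential variables. Every $a$ has a witness: for $a_0\ge2$, take $w=\lfloor a_1/(Ha_0)\rfloor a_0$ and
$$y=(1,0,\dots,0),\qquad z_{jl}=\lfloor a_j/a_0\rfloor\,y_l.\tag{7}$$

**Lemma 11.** *If $P$ has a rational zero, then $\mathrm{opt}(\neg\Psi_{P,K})\le K$. Otherwise $\mathrm{opt}(\neg\Psi_{P,K})\ge K(k+1)$.*

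*Proof.* Suppose $u$ is a rational solution of (5). Let $\chi$ be $\Psi_{P,K}$ without the conditions (W). It suffices to find one tuple that satisfies $\chi$ everywhere, since its $K$ extensions by $w=ra_0$ form a cover. Let $M$ be the slope of the map $y=a_0u$, $z_{jl}=u_la_j$. By Lemma 9, it is enough to show that $\{\sigma(M,v):v\in\mathbb R^d\}$ is good.

As the witness for $a$, take (7) if $a_0\ge2$, and $y=0$, $z=0$ otherwise. In both cases $\lambda(y)=0$ holds, as do all the homogenized implications (A) and (B). Consider the passage from $\chi$ to $\chi_\sigma$ for $\sigma=\sigma(M,v)$.

- The equation $\lambda(y)=0$ is unchanged, because $\lambda(u)=0$.
- If the premise of an implication (A) or (B) fails at $(v,Mv)$, it is replaced by false. If it holds there, so does the conclusion, because $u$ solves (5). The implication is then unchanged.
- If $v_0<0$, the guard $a_0\ge2$ becomes false. If $v_0>0$, the strict inequalities of (L) become true. If $v_0=0$, the guard and these inequalities are unchanged, and (7) satisfies the inequalities whenever the guard holds.

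So the witness satisfies every $\chi_\sigma$, and the set is good.

Now suppose $P$ has no rational zero, and take a cover of $\Psi_{P,K}$ whose tuples have common period $N$. To a member $t$ of slope $M$, associate the LRA tuple
$$\tau(b)=M(1,b)+\delta\,t(0),\qquad b=(b_1,\dots,b_k).$$
Fix $b\in\mathbb Q^k$. There are infinitely many integers $\kappa\geq2$ with $\kappa(1,b)\in N\mathbb Z^d$. For each of them, $t(\kappa(1,b))$ is $\kappa$ times the value of $\tau(b)$ at $\delta=1/\kappa$.

Some member of the cover is valid at infinitely many of the points $\kappa(1,b)$. The truth value of $\psi_{P,K}[b,\tau(b)]$ is constant for small $\delta>0$. By homogeneity, the associated $\tau$ is therefore valid at $b$. So at every rational point some associated tuple is valid, and by Lemma 6 there are at least $K(k+1)$ of them. ∎

**Theorem 3.**

1. *There is a computable, finite, model-preserving selection function for LIA, using terms with nested division, whose runs add at most $d\cdot\mathrm{opt}(\varphi)$ instances. For $d=1$ it is optimal on every formula.*
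2. *Fix $d\ge2$ and $\rho<d$. A computable selection function that returns LIA terms and is $\rho$-competitive on the unsatisfiable formulas with $d$ existential variables would decide $\mathrm{H10}(\mathbb Q)$. By [5, 15], none exists.*

*Proof.* Part 1 follows from Lemmas 1 and 10. Part 2 is proved as in Theorem 2, using Lemma 11 with $k=d-1$. ∎

## 5 Conclusion

A computable selection function can stay within a factor $d+1$ of the least number of instances in LRA, and within a factor $d$ in LIA with nested division. Given the undecidability of $\mathrm{H10}(\mathbb Q)$, both factors are optimal. They have a common source: among the values of finitely many linear forms at a point of $\mathbb R^e$, at most $e-1$ large jumps in magnitude can occur.

The selection functions constructed here compute a whole cover by unbounded search. We have no explicit bound on their running time or on the size of their terms, and it would be useful to know which ratios survive under such bounds. We also leave open the exact ratio for LIA when each term is restricted to a single outermost division, as in [17].
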